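# SPEED LIMITS FOR HIGHWAY REINFORCEMENT LEARNING WITH LINEAR FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Highway Operator backs up the largest of the first $N$ multi-step returns. It is *safe*: it contracts toward the optimal value function at rate $\gamma$ under every behavioral policy. Under an optimal policy, it shrinks underestimates at rate $\gamma^N$. We determine how much of this acceleration is compatible with *stability*, meaning convergence of the expected on-policy update, with linear features and small step sizes, on all finite irreducible one-action problems. For $N\ge5$, the Highway Operator is stable if and only if $\gamma\le\sqrt3/2$. Below this threshold we find its exact worst-case approximation factor. We then bound every safe and stable rule that forms its target from the rewards and value estimates along $N$ steps, and match the bound up to a constant factor. For fixed $N\ge2$ and $\gamma\to1$, the best speed-up over one-step backups is $1+(2\sqrt2+o(1))\sqrt{1-\gamma}$, whereas the speed-up of the Highway Operator tends to $N$.

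## 1 INTRODUCTION

Multi-step returns carry reward information backward quickly, but they are biased when the data come from a suboptimal policy. *Highway Reinforcement Learning* (HRL; extended in Wang et al., 2024) removes the bias by maximizing over lookahead depths. The resulting operator is a $\gamma$-contraction toward the optimal Value Function (VF) for any behavioral policy. With good policies, it approaches that VF from below at rate $\gamma^N$ (HRL, Theorems 1 and 5).

These guarantees are tabular, yet the operator is also used to train function approximators. The most basic test of such use has linear features, on-policy data and a single action. Temporal-difference (TD) learning passes this test at every fixed depth (Tsitsiklis & Van Roy, 1997). The Highway Operator chooses a depth separately at each state, and state-dependent bootstrapping can fail the test (Ghiassian et al., 2017). We ask when the Highway Operator passes, and whether a different operator could pass while keeping the two tabular guarantees.

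We prove three results for this test:

1) For $N\ge5$, the Highway Operator is stable exactly when $\gamma\le\sqrt3/2$. Below the threshold, its worst-case approximation factor has a closed form.

2) Among safe and stable rules of depth $N$, the best speed-up is $1+\Theta(\sqrt{1-\gamma^2}+\gamma^{-2N}-1)$, capped at the tabular speed-up. The impossibility half assumes no linearity, monotonicity or continuity of the rule.

3) As $\gamma\to1$, the least depth $N\ge2$ at which such a rule has the full rate $\gamma^N$ is asymptotic to $\frac1{2(1-\gamma)}\ln\frac1{1-\gamma}$.

## 2 PRELIMINARIES

We consider finite Markov Decision Processes (MDPs) with discount factor $\gamma\in(0,1)$. Let $\mathcal B$ and $\mathcal B^\pi$ be the Bellman Optimality and Expectation Operators on action VFs, and let $Q^*$ be the optimal action VF. Throughout, $N\ge2$ and
$$h_n\triangleq\frac{1-\gamma^n}{1-\gamma},\qquad A\triangleq h_N-1=\sum_{n=1}^{N-1}\gamma^n,\qquad \omega\triangleq\sqrt{1-\gamma^2}.$$

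A *backup rule* assigns an operator $\mathcal O$ on action VFs to each MDP and behavioral policy $\pi$. The *Highway Operator* is
$$\mathcal G_NQ\triangleq\max_{1\le n\le N}(\mathcal B^\pi)^{n-1}\mathcal BQ .$$
This is the operator of HRL with one behavioral policy and $\mathcal N=\{0,\dots,N-1\}$.

A *prediction problem* is an MDP with one action and an irreducible transition matrix $P$. Here we write $V$ for $Q$, so that $\mathcal BV=r+\gamma PV$ and $\mathcal G_NV=\max_{1\le n\le N}\mathcal B^nV$. Let $\mu$ be the stationary distribution. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\|\cdot\|_\infty$ for the supremum norm.

Let $\Phi$ be the span of the features and $\Pi_\Phi$ the orthogonal projection onto it. We study
$$V_{k+1}=(1-\beta)V_k+\beta\,\Pi_\Phi\mathcal OV_k,\qquad V_0\in\Phi,\quad \beta\in(0,1].\tag{1}$$
For orthonormal features, this is the expected semi-gradient update with step size $\beta$. For $\beta=1$, it is fitted value iteration.

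**Definition 1** *(Stability)* A rule is *stable* if, for every prediction problem and every $\Phi$, there is $\beta_0>0$ such that (1) converges for all $\beta\le\beta_0$ and all $V_0\in\Phi$.

## 3 THE HIGHWAY OPERATOR WITH LINEAR FEATURES

Can a maximum of stable targets be unstable? Take two alternating states with zero rewards and the feature $\phi=(1,2)$. For $\theta>0$ and $\gamma\ge1/2$, both states bootstrap from the second one, so $\mathcal G_N(\theta\phi)=\theta(2\gamma,2\gamma^2)$. Projection then multiplies $\theta$ by $(2\gamma+4\gamma^2)/5$, which exceeds $1$ for $\gamma\ge0.9$. The maximization has selected the bootstrapping pattern of Yu's counterexample for variable-$\lambda$ TD (Ghiassian et al., 2017).

The next theorem gives the exact boundary over all chains and features.

**Theorem 1** *(Stability Threshold)*

*1) If $\gamma\le\sqrt3/2$, then $\mathcal G_N$ is stable for every $N$.*

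*2) If $\gamma>\sqrt3/2$ and $N\ge5$, there are a deterministic cycle with zero rewards and a single positive feature $\phi$ on which (1), with $\mathcal O=\mathcal G_N$, diverges geometrically. This holds for every $\beta\in(0,1]$ and every $V_0=\theta_0\phi$ with $\theta_0>0$.*

*3) On the same instance, the Softmax Highway Operator of HRL with any $\alpha>0$ diverges for all sufficiently large $\theta_0$.*

Appendix A contains the proofs. In Point 2, $V^*=0$ is exactly representable. In Point 1, the threshold does not deteriorate as more depths enter the maximum.

Below the threshold, we can also measure the quality of the limit.

**Theorem 2** *(Approximation Factor) Let $\gamma<\sqrt3/2$, and let $\kappa\in(0,\frac12)$ solve $\kappa(1+\kappa)=\gamma^2$. Put*
$$C(\gamma)\triangleq\frac{(1-\kappa)^{3/2}}{1-2\kappa}.$$

*1) On every prediction problem and for every $\Phi$, the map $\Pi_\Phi\mathcal G_N$ has a unique fixed point $\widehat V$, and*
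$$\|\widehat V-V^*\|\le C(\gamma)\,\|\Pi_\Phi V^*-V^*\|.$$

*2) For each $N\ge5$, no smaller constant is valid, even with one feature.*

For one-step TD, the corresponding bound has the factor $1/\sqrt{1-\gamma^2}$ (Tsitsiklis & Van Roy, 1999). As $\gamma\uparrow\sqrt3/2$, that factor tends to $2$, while $C(\gamma)\to\infty$.

## 4 ALGORITHMS

### 4.1 Safe backup rules

We now specify the class in which we look for a repair. Its members may depend arbitrarily on $\gamma$ and $N$.

**Definition 2** *(Depth, Safety and Speed-up)*

1) A rule has *depth $N$* if there is a function $F:\mathbb R^{2N+1}\to\mathbb R$ with the following property. Suppose that the MDP and $\pi$ are deterministic, that $\pi$ visits distinct states $s_0,\dots,s_N$ with rewards $r_0,\dots,r_{N-1}$, and that $Q(s_n,\cdot)\equiv v_n$ for $0\le n\le N$. Then
$$\mathcal OQ(s_0,\pi(s_0))=F(r_0,\dots,r_{N-1};v_0,\dots,v_N).$$

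2) A rule is *safe* if $\|\mathcal OQ-Q^*\|_\infty\le\gamma\|Q-Q^*\|_\infty$ for all MDPs, all $\pi$ and all $Q\le Q^*$.

3) A rule has *rate* $\rho$ if $\|\mathcal OQ-Q^*\|_\infty\le\rho\|Q-Q^*\|_\infty$ whenever $\pi$ is optimal and $Q\le Q^*$. It then has *speed-up* $\sigma\triangleq(1-\rho)/(1-\gamma)$.

Point 1 says that the rule sees neither the untried actions nor anything beyond step $N$. It constrains the rule only on deterministic trajectories, and every function of the first $N$ returns satisfies it. Points 2 and 3 are weak forms of the two guarantees of HRL. The operator $\mathcal B$ is safe with speed-up $1$, and $\mathcal G_N$ is safe with speed-up $h_N$.

### 4.2 Damped Highway Operator

For $\eta\in[0,1]$, define
$$\mathcal D_\eta Q\triangleq(1-\eta)\,\mathcal BQ+\eta\max\{\mathcal BQ,\ (\mathcal B^\pi)^{N-1}\mathcal BQ\}.$$
This is the depth-averaged operator of Wang et al. (2024), with weights $1-\eta$ and $\eta$ on depths $1$ and $N$. We identify weights that make it stable.

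**Theorem 3** *(Properties of the Damped Operator)*

*1) $\mathcal D_\eta$ has depth $N$, is safe, and has speed-up $1+\eta A$.*

*2) $\mathcal D_\eta$ is stable whenever*
$$\eta<\eta^*\triangleq\max\left\{\frac{2\omega}{\sqrt{A^2+\omega^2}},\ \frac{2\omega^2}{\omega^2+\gamma^{2N}}\right\}.$$

For short lookaheads and $\gamma$ near $1$, this damping removes most of the acceleration. The next section shows that every safe and stable rule suffers the same loss.

## 5 THEORETICAL ANALYSIS

Let $\sigma^*(N,\gamma)$ be the supremum of the speed-ups of safe, stable rules of depth $N$.

**Theorem 4** *(Optimal Speed-up) Put $\Delta\triangleq\sqrt{1-\gamma^2}+\gamma^{-2N}-1$.*

*1) For all $\gamma\in(0,1)$ and $N\ge2$,*
$$\min\{A,\ \Delta/4\}\ \le\ \sigma^*(N,\gamma)-1\ \le\ \min\{A,\ 80\Delta\}.$$

*2) If $N\sqrt{1-\gamma}\to0$, then*
$$\sigma^*(N,\gamma)=1+\big(2\sqrt2+o(1)\big)\sqrt{1-\gamma}.$$

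*In both points, the operators $\mathcal D_\eta$ give the lower estimate.*

The leading term in Point 2 does not depend on $N$. In this range, $N$ steps of lookahead are asymptotically no better than two. By Point 1, a speed-up bounded away from $1$ requires $N=\Omega(1/(1-\gamma))$.

The proof gives better numbers than the constant $80$ suggests. Take $\gamma=0.99$ and $N=12$, the largest depth in HRL's MinAtar hyperparameter search. Then $h_N\approx11.36$. Theorem 3 and eq. (6) below, with $u_0=0$ and $T=33$, give $1.5<\sigma^*<2.5$.

**Corollary 1** *(Depth Needed for the Full Rate) As $\gamma\to1$, the least $N\ge2$ for which some safe, stable rule of depth $N$ has rate $\gamma^N$ is*
$$\left(\tfrac12+o(1)\right)\frac1{1-\gamma}\ln\frac1{1-\gamma}.$$

The obstruction has a simple cause. A run of equal positive TD errors is what a uniformly underestimated VF produces, so a fast rule must amplify it. Later negative TD errors may come from poor actions, so a safe rule cannot let them pull its target below the one-step target. On a feature that rises and then falls, the rule therefore amplifies the rise but not the fall.

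The obstruction does not depend on requiring the exact modulus $\gamma$ in the definition of safety.

**Theorem 5** *(Nonexpansive Rules) Replace safety by $\|\mathcal OQ-Q^*\|_\infty\le\|Q-Q^*\|_\infty$ for all MDPs, all $\pi$ and all $Q\le Q^*$. As $N(1-\gamma)\to0$, every such stable rule of depth $N$ has speed-up at most $1+O(\sqrt{N(1-\gamma)})$.*

| Operator | Safe | Speed-up | Stable |
|---|---|---|---|
| $\mathcal B$ | ✓ | $1$ | for all $\gamma$ |
| $(\mathcal B^\pi)^{N-1}\mathcal B$ | ✗ | $1+A$ | for all $\gamma$ |
| $\mathcal G_N$, $N\ge5$ | ✓ | $1+A$ | iff $\gamma\le\sqrt3/2$ |
| $\mathcal D_\eta$ | ✓ | $1+\eta A$ | if $\eta<\eta^*$ |
| Any safe rule of depth $N$ | ✓ | $\sigma$ | only if $\sigma\le1+80\Delta$ |

Table 1: Safety, speed-up and stability, as in Definitions 1 and 2.

## 6 RELATED WORK

Comparing returns of several depths goes back at least to Wright et al. (2013; 2015). He et al. (2017), Tang (2020) and Abraham et al. (2026) use multi-step returns as one-sided constraints. HRL and Wang et al. (2024) develop the operator theory in the supremum norm. To our knowledge, these works do not determine stability under least-squares projection.

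On-policy linear TD is stable (Tsitsiklis & Van Roy, 1997), and so are fixed averages of multi-step returns (Daley et al., 2024). The closest negative result is Yu's two-state example with a prescribed state-dependent $\lambda$ (Ghiassian et al., 2017; see also White, 2017, and Chelu et al., 2022). Our opening example combines its bootstrapping pattern with the feature of Tsitsiklis & Van Roy (1996). Those examples show that particular updates diverge. Theorem 1 gives an exact threshold, and Theorem 4 covers all safe rules of a given depth.

Rowland et al. (2020) study trade-offs among contraction rate, bias and variance. The trade-off here involves no sampling noise and no fixed-point bias. Our notion of safety is a guarantee on each backup. It differs from the eventual convergence proved for Retrace($\lambda$) in control (Munos et al., 2016), and our lower bounds do not cover rules that only converge eventually.

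Two standard ideas enter the proofs: damping a strongly monotone map to obtain a contraction (Zarantonello, 1960), and the Pythagorean error bound of Tsitsiklis & Van Roy (1999).

## 7 CONCLUSIONS

For $N\ge5$, the Highway Operator is stable with on-policy linear features exactly up to $\gamma=\sqrt3/2$. When the lookahead is much shorter than the effective horizon, every safe and stable replacement has speed-up close to $1$.

Our positive results concern expected updates with small step sizes and one action. We have not determined the threshold for $\beta=1$. For $N\in\{2,3,4\}$, we prove only stability for $\gamma\le\sqrt3/2$ and divergence for $\gamma\ge0.9$. Methods that reweight states or abandon semi-gradient updates fall outside (1) and may avoid these limits.

## A THEOREM PROOFS

We use three elementary facts on prediction problems.

**(F1)** $\|Pf\|\le\|f\|$, by Jensen's inequality and stationarity. Equality forces $f(s')=Pf(s)$ whenever $P(s,s')>0$.

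**(F2)** Suppose that $\mathcal O$ is $K$-Lipschitz and that, for some $w<1$,
$$\langle V-V',\mathcal OV-\mathcal OV'\rangle\le w\|V-V'\|^2\quad\text{for all }V,V'.$$
Then the squared Lipschitz constant of $(1-\beta)I+\beta\mathcal O$ is at most $(1-\beta)^2+2\beta(1-\beta)w+\beta^2K^2$. This is below $1$ for all small $\beta>0$. Since $\Pi_\Phi$ is nonexpansive, (1) converges for those $\beta$.

**(F3)** With one feature $\phi$ and $V_k=\theta_k\phi$, iteration (1) reads
$$\theta_{k+1}=\theta_k+\beta\,\langle\phi,\mathcal O(\theta_k\phi)-\theta_k\phi\rangle/\|\phi\|^2.$$
Suppose that $\langle\phi,\mathcal O(\theta\phi)-\theta\phi\rangle\ge c\theta$ for some $c>0$ and all $\theta>0$. Then the iteration diverges geometrically for every $\beta$ and every $\theta_0>0$.

### A.1 Proof of properties of the Highway Operator

For $x\ge0$, put $\mathcal Mx\triangleq\max_{1\le n\le N}\gamma^nP^nx$. Since $\mathcal B^nV-\mathcal B^nV'=\gamma^nP^n(V-V')$, we have
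$$|\mathcal G_NV-\mathcal G_NV'|\le\mathcal M|V-V'|,\qquad \mathcal G_N(V^*+x)=V^*+\mathcal Mx.\tag{2}$$

**Lemma 1** *For every $x\ge0$ and $\kappa\in[0,1]$,*
$$2\kappa\langle x,\mathcal Mx\rangle+\Big(\frac{1-\kappa^2}{\gamma^2}-1\Big)\|\mathcal Mx\|^2\le\|x\|^2 .$$

*Proof:* Let $M=\mathcal Mx$, $U=\max(x,M)$ and $W=\min(x,M)$. For $1\le n\le N$ we have $\gamma^{n-1}P^{n-1}x\le U$. Applying $\gamma P$ and maximizing over $n$ gives
$$0\le M\le\gamma PU,\qquad\text{hence}\qquad\|M\|\le\gamma\|U\|.\tag{3}$$
At every state,
$$2\kappa xM=2\kappa UW\le W^2+\kappa^2U^2=x^2+M^2-(1-\kappa^2)U^2.\tag{4}$$
Integrate (4) against $\mu$ and apply (3). $\square$

The next lemma constructs cycles on which equality holds.

**Lemma 2** *Let $\ell\in[1,N]$ be rational and $\nu=\gamma^\ell$. There are a deterministic cycle and $x>0$ such that*
$$\|\mathcal Mx\|^2=\gamma^2,\qquad\langle x,\mathcal Mx\rangle=\nu,\qquad\|x\|^2=1+\nu^2-\gamma^2 .$$

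*Proof:* Write $\ell=p/j$ with positive integers $p,j$. Take the cycle $t\mapsto t+1$ on $\mathbb Z_p$. Call the $j$ states $\lfloor i\ell\rfloor$, $0\le i<j$, *peaks*. Consecutive peaks are at most $\lceil\ell\rceil\le N$ steps apart.

Define $U>0$, with $\|U\|=1$, by $\gamma U_{t+1}=\nu U_t$ at peaks and $\gamma U_{t+1}=U_t$ elsewhere. This is consistent around the cycle because $\nu^j=\gamma^p$. Put $x_t=U_t$ at peaks and $x_t=\nu U_t$ elsewhere.

The sequence $\gamma^nU_{t+n}$ is nonincreasing in $n$, and $x\le U$. Hence $\gamma^nx_{t+n}\le\gamma U_{t+1}$ for all $n\ge1$. Equality holds when $t+n$ is the first peak after $t$, and that $n$ is at most $N$. Thus $(\mathcal Mx)_t=\gamma U_{t+1}$, which gives the first identity.

It also gives $\{x_t,(\mathcal Mx)_t\}=\{U_t,\nu U_t\}$ at every state. Therefore $\langle x,\mathcal Mx\rangle=\nu$ and $\|x\|^2+\|\mathcal Mx\|^2=1+\nu^2$. $\square$

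*Proof of Theorem 1:* 1) Fix a prediction problem. We claim that $\langle x,\mathcal Mx\rangle<\|x\|^2$ for every nonzero $x\ge0$. For $\gamma<\sqrt3/2$, this follows from Lemma 1 with $\kappa=1/2$, since the coefficient of $\|\mathcal Mx\|^2$ is positive.

For $\gamma=\sqrt3/2$, Lemma 1 gives the weak inequality. Suppose equality holds. Then (4) forces $W=U/2$ everywhere. Moreover, (3) and (F1) force $M(s)=\gamma U(s')$ on every possible transition $s\to s'$. Hence $\gamma U(s')\in\{U(s),U(s)/2\}$.

Follow a closed walk of length $n\ge1$ through a state with $U>0$. We obtain $\gamma^n=2^{-j}$ for an integer $j$, that is, $3^n=4^{n-j}$. This is impossible, so the claim holds.

By compactness and homogeneity, $\langle x,\mathcal Mx\rangle\le w\|x\|^2$ for some $w<1$ and all $x\ge0$. Stability follows from (2) and (F2).

2) Note that $\sqrt3/2<2^{-1/5}$, since $3^5<2^8$. First let $\sqrt3/2<\gamma\le2^{-1/5}$. Then $1/2\in[\gamma^5,\gamma]$, so in Lemma 2 we can take $\nu$ arbitrarily close to $1/2$. For such $\nu$,
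$$\langle x,\mathcal Mx\rangle-\|x\|^2=\gamma^2-\tfrac34-(\nu-\tfrac12)^2>0 .$$
For larger $\gamma$, keep the cycle and the vector $x$ constructed for $2^{-1/5}$. The left side remains positive because $\mathcal Mx$ increases with $\gamma$.

Now take zero rewards and $\phi=x$. Then $\mathcal G_N(\theta\phi)=\theta\mathcal Mx$ for $\theta>0$, and (F3) applies.

3) The Softmax Highway Operator averages $y_n=\max\{\mathcal BV,\mathcal B^nV\}$, $1\le n\le N$, with weights $p_n\propto e^{\alpha y_n}$. We have
$$\sum_np_ny_n=\frac1\alpha\Big(\ln\sum_ne^{\alpha y_n}+\sum_np_n\ln p_n\Big)\ge\mathcal G_NV-\frac{\ln N}\alpha.$$
Since $\phi>0$, there are $c,c'>0$ with $\theta_{k+1}\ge\theta_k+\beta(c\theta_k-c')$ whenever $\theta_k>0$. The iteration diverges for $\theta_0>c'/c$. $\square$

*Proof of Theorem 2:* 1) Let $f=V-V'$ and $m=\mathcal G_NV-\mathcal G_NV'$. With $\gamma^2=\kappa(1+\kappa)$, the second coefficient in Lemma 1 is $(1-2\kappa)/\kappa>0$. Applying the lemma to $x=|f|$ and using (2) gives
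$$2\kappa^2\langle f,m\rangle+(1-2\kappa)\|m\|^2\le\kappa\|f\|^2 .$$
Choose $\beta=(1-2\kappa)/(1-\kappa)^2$, so that $1-\beta=\kappa^2/(1-\kappa)^2$. Expanding the square,
$$\|(1-\beta)f+\beta m\|^2\le\frac{\kappa^4+\kappa(1-2\kappa)}{(1-\kappa)^4}\|f\|^2=\big(1-C(\gamma)^{-2}\big)\|f\|^2 .$$
The fraction is positive, so $C(\gamma)>1$.

Thus $\mathcal H=(1-\beta)I+\beta\mathcal G_N$ is a contraction that fixes $V^*$. The maps $\Pi_\Phi\mathcal H$ and $\Pi_\Phi\mathcal G_N$ have the same fixed points, so $\widehat V$ exists and is unique. By orthogonality,
$$\begin{aligned}\|\widehat V-V^*\|^2&=\|\Pi_\Phi(\mathcal H\widehat V-\mathcal HV^*)\|^2+\|\Pi_\Phi V^*-V^*\|^2\\&\le\big(1-C(\gamma)^{-2}\big)\|\widehat V-V^*\|^2+\|\Pi_\Phi V^*-V^*\|^2 .\end{aligned}$$
Rearranging proves the bound.

2) Since $\gamma^3<3\sqrt3/8<2/3$, we have $\gamma^5<\frac23\gamma^2<\kappa<\gamma$. We may therefore let $\nu\to\kappa$ in Lemma 2. Put $d=x-\mathcal Mx$. Then $\|d\|=1-\nu$ and $\langle x,d\rangle=1+\nu^2-\gamma^2-\nu>0$.

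Choose $r=-(I-\gamma P)x$, so that $V^*=-x$, and take the feature
$$\phi=x-\frac{\langle x,d\rangle}{\|d\|^2}\,d .$$
By (2), $\mathcal G_N0=-d$, which is orthogonal to $\phi$. Hence $\widehat V=0$. Also $\Pi_\Phi x=\phi$. Therefore
$$\frac{\|\widehat V-V^*\|}{\|\Pi_\Phi V^*-V^*\|}=\frac{\|x\|\,\|d\|}{\langle x,d\rangle}=\frac{(1-\nu)\sqrt{1+\nu^2-\gamma^2}}{1+\nu^2-\gamma^2-\nu}\longrightarrow C(\gamma).$$
Since $C(\gamma)>1$, the feature is nonzero for $\nu$ near $\kappa$. $\square$

### A.2 Proof of properties of the Damped Highway Operator

*Proof of Theorem 3:* 1) The target is a function of the one-step and $N$-step returns, so the depth is $N$. Let $Q\le Q^*$ and $c=\|Q-Q^*\|_\infty$. Then $Q^*-\gamma c\le\mathcal BQ\le\mathcal D_\eta Q\le Q^*$, which proves safety.

If $\pi$ is optimal, then also $(\mathcal B^\pi)^{N-1}\mathcal BQ\ge Q^*-\gamma^Nc$. The rate is therefore $(1-\eta)\gamma+\eta\gamma^N$, and the speed-up is $1+\eta A$.

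2) On a prediction problem, $\mathcal D_\eta V=\mathcal BV+\eta(\mathcal B^NV-\mathcal BV)_+$, which is Lipschitz. For $f=V-V'$, put
$$g=\gamma Pf-f,\qquad z=\gamma^NP^Nf-\gamma Pf=\sum_{n=1}^{N-1}\gamma^nP^ng,\qquad E=-\langle f,g\rangle .$$
Expanding $\|f+g\|^2\le\gamma^2\|f\|^2$ gives
$$2E\ge\omega^2\|f\|^2+\|g\|^2.\tag{5}$$
The positive part is nondecreasing and 1-Lipschitz. Hence $\mathcal D_\eta V-\mathcal D_\eta V'=\gamma Pf+\eta\xi z$ for some function $\xi$ with values in $[0,1]$. Thus
$$\langle f,\mathcal D_\eta V-\mathcal D_\eta V'\rangle\le\|f\|^2-J,\qquad J\triangleq E-\eta\,\mathbb E_\mu(fz)_+ .$$
By (F2), it suffices to show that $J\ge c\|f\|^2$ for a constant $c>0$.

*Case $\eta<2\omega/\sqrt{A^2+\omega^2}$.* Write $(fz)_+=\frac12(fz+|fz|)$. By (F1) and $N\ge2$,
$$\langle f,z\rangle\le E-(1-\gamma^N)\|f\|^2\le E-\omega^2\|f\|^2,\qquad\mathbb E_\mu|fz|\le A\|f\|\|g\| .$$
Together with (5), these give
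$$4J\ge(2+\eta)\omega^2\|f\|^2+(2-\eta)\|g\|^2-2\eta A\|f\|\|g\| .$$
This quadratic form in $(\|f\|,\|g\|)$ is positive definite, because $\eta^2A^2<(4-\eta^2)\omega^2$.

*Case $\eta<2\omega^2/(\omega^2+\gamma^{2N})$.* Put $y=\gamma^NP^Nf-g$. Then $fz=f(y-f)\le y^2/4$. By Cauchy–Schwarz and (5),
$$\|y\|^2\le(\gamma^N\|f\|+\|g\|)^2\le2E\,(1+\gamma^{2N}/\omega^2).$$
Hence $J\ge\big[1-\frac\eta2(1+\gamma^{2N}/\omega^2)\big]E$. The bracket is positive, and $E\ge\omega^2\|f\|^2/2$. $\square$

### A.3 Proof of the speed limits

We first show that the tabular guarantees constrain the function $F$.

**Lemma 3** *Let a rule have depth $N$. Given any argument of $F$, put $\delta_n=r_n+\gamma v_{n+1}-v_n$ for $0\le n<N$.*

*1) Suppose that $\|\mathcal OQ-Q^*\|_\infty\le\lambda\|Q-Q^*\|_\infty$ for all MDPs, all $\pi$ and all $Q\le Q^*$. If $c>0$ and every $\delta_n$ lies in $[-\gamma c,(1-\gamma)c]$, then*
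$$F\ge v_0+\delta_0-(\lambda-\gamma)c.$$
*In particular, a safe rule always has $F\ge v_0+\delta_0$.*

*2) If the rule has speed-up $\sigma$ and all $\delta_n$ equal $\delta>0$, then $F\ge v_0+\sigma\delta$.*

*3) Every speed-up of the rule is at most $h_N$.*

*Proof:* Build an MDP with states $s_0,\dots,s_N$, a zero-reward absorbing state, and two actions.

- The action *go* moves from $s_n$ to $s_{n+1}$ with reward $r_n$, for $n<N$.
- The action *quit* moves from $s_n$ to the absorbing state with reward $v_n+c$.
- At $s_N$, both actions act as *quit*.

Let $\pi$ always choose *go*. Put $Q(s_n,\cdot)=v_n$, and $Q=0$ at the absorbing state. Backward induction gives $V^*(s_n)=v_n+c$, because for $n<N$,
$$Q^*(s_n,\textit{go})=v_n+\delta_n+\gamma c\in[v_n,\ v_n+c].$$
Thus $Q\le Q^*$ and $\|Q-Q^*\|_\infty=c$.

1) The hypothesis gives $F\ge Q^*(s_0,\textit{go})-\lambda c$, as claimed. Every sufficiently large $c$ is admissible, which gives the statement for safe rules.

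2) Take $c=\delta/(1-\gamma)$. Then $Q^*(s_n,\textit{go})=v_n+c$, so $\pi$ is optimal. Hence $F\ge v_0+(1-\rho)c=v_0+\sigma\delta$.

3) On the same graph, take $Q=0$, reward $y>0$ at $s_N$, and zero rewards elsewhere. Again $\pi$ is optimal, so $|F(0)-\gamma^Ny|\le\rho y$. Letting $y\to\infty$ gives $\rho\ge\gamma^N$. $\square$

Next we construct the feature that rises and falls.

**Lemma 4** *Fix an integer $T\ge N$ and a real $u_0\ge0$. Define $\gamma u_{t+1}=u_t+1$, so that $u_t=\gamma^{-t}(u_0+h_t)$. Every safe, stable rule of depth $N$ with speed-up $\sigma$ satisfies*
$$\sigma-1\le R\triangleq\frac{T+\omega^2\sum_{t=1}^Tu_t^2}{\sum_{t=0}^{T-N}u_t},\tag{6}$$
*provided the denominator is positive.*

*Proof:* Take the cycle $t\mapsto t+1$ on $\mathbb Z_{2T}$ with zero rewards. Use the feature $\phi_t=\phi_{-t}=u_t$ for $0\le t\le T$. Any $N+1$ consecutive states are distinct, so the rule is given by $F$ at every state.

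For $V=\theta\phi$ with $\theta>0$, the TD error at $t$ is $\theta e_t$, where $e_t=\gamma\phi_{t+1}-\phi_t$. We have $e_t=1$ for $0\le t<T$. By Lemma 3,
$$(\mathcal OV-V)_t\ge\theta e_t+\theta(\sigma-1)\mathbf 1\{0\le t\le T-N\}.\tag{7}$$
Pairing each rising edge with its mirror image,
$$-\sum_{t\in\mathbb Z_{2T}}\phi_te_t=\sum_{t=0}^{T-1}\big(u_t^2+u_{t+1}^2-2\gamma u_tu_{t+1}\big)=\sum_{t=0}^{T-1}\big[(\gamma u_{t+1}-u_t)^2+\omega^2u_{t+1}^2\big].$$
This is the numerator of $R$. Since $\phi\ge0$ and $\mu$ is uniform,
$$2T\langle\phi,\mathcal OV-V\rangle\ge\theta\,(\sigma-1-R)\sum_{t=0}^{T-N}u_t.\tag{8}$$
If $\sigma-1>R$, then (F3) contradicts stability. $\square$

*Proof of Theorem 4:* 1) *Upper estimate.* Lemma 3 gives $\sigma^*-1\le A$. In Lemma 4, choose
$$L=\lceil h_N/2\rceil,\qquad T=N+L-1,\qquad u_0=1/\omega+h_T .$$
The denominator of $R$ is at least $Lu_0\ge h_Nu_0/2$. The numerator is at most
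$$\big(1+\omega^2(u_0+h_T)^2\big)\sum_{t=1}^T\gamma^{-2t}\le u_0\,(2\omega+4\omega^2h_T)\,\gamma^{-2T}h_T .$$
Here we used $1+(1+2a)^2\le(1+a)(2+4a)$ with $a=\omega h_T$.

Since $L-1\le h_N/2$, we have
$$h_T=h_N+\gamma^Nh_{L-1}\le(1+\gamma^N/2)\,h_N,\qquad\gamma^{L-1}\ge1-(L-1)(1-\gamma)\ge\frac{1+\gamma^N}2.$$
Therefore $\gamma^{-(L-1)}\le2$ and $\gamma^{-(L-1)}h_T\le2h_N$. Substituting gives
$$R\le\gamma^{-2N}\big(16\,\omega+32\,\omega^2h_N\big).$$
Finally, $\omega\gamma^{-2N}\le\Delta$ and $\omega^2h_N=(1+\gamma)(1-\gamma^N)\le2(1-\gamma^{2N})$. Hence $R\le16\Delta+64\Delta=80\Delta$.

*Lower estimate.* Theorem 3 gives $\sigma^*-1\ge A\min\{1,\eta^*\}$. If $\eta^*\ge1$, we are done. Otherwise $A^2>3\omega^2$ and $\omega^2<\gamma^{2N}$.

The first inequality gives $A\eta^*\ge\omega$. The second implies $\gamma>1/2$, so $A>1/2$ and
$$\frac{1-\gamma^{2N}}{\omega^2}=\sum_{n=0}^{N-1}\gamma^{2n}\le1+A\le3A.$$
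It also gives $\eta^*\ge\omega^2\gamma^{-2N}$. Hence $3A\eta^*\ge\gamma^{-2N}-1$. Adding the two bounds yields $4A\eta^*\ge\Delta$.

2) Here $N\omega\to0$. Choose $u_0=1/\omega$ and $T=\lceil\sqrt{N/\omega}\,\rceil$, so that $N/T\to0$ and $T\omega\to0$. Then $u_t=(1+o(1))/\omega$ uniformly for $t\le T$. By (6), $\sigma^*-1\le(2+o(1))\omega$.

Conversely, $A\ge\gamma\to1$, so the first term of $\eta^*$ tends to $0$. Theorem 3 then gives
$$\sigma^*-1\ge\frac{2A\omega}{\sqrt{A^2+\omega^2}}=(2-o(1))\,\omega.$$
The claim follows from $\omega\sim\sqrt{2(1-\gamma)}$. $\square$

*Proof of Corollary 1:* If $\gamma^{2N}<\omega^2$, then $\eta^*>1$. In that case $\mathcal D_1$ is safe and stable and has rate $\gamma^N$.

Conversely, rate $\gamma^N$ requires $A\le80\Delta$. If $\gamma^N\ge1/2$, then $A\ge N/4$ and $\Delta\le\omega+4N\omega^2\le5N\omega$. This is impossible once $\omega<1/1600$. Hence $\gamma^N<1/2$, and
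$$\frac1{2(1-\gamma)}-1\le A\le80\Delta\le80\gamma^{-2N}.$$
Both the sufficient and the necessary condition have the form $2N\ln(1/\gamma)\ge\ln\frac1{1-\gamma}+O(1)$. The claim follows from $\ln(1/\gamma)\sim1-\gamma$. $\square$

*Proof of Theorem 5:* Put $\varepsilon=1-\gamma$. Use the cycle of Lemma 4 with $u_0=0$ and $T=\lceil\sqrt{N/\varepsilon}\,\rceil$. Then $N/T\to0$ and $T\varepsilon\to0$.

For small $N\varepsilon$, we have $t\le u_t\le2t$ for all $t\le T$. On the falling half, each $e_t$ has the form $-(\gamma+\omega^2u_j)$ with $j\le T$, and so lies in $[-2,0)$.

We classify the states by their next $N$ TD errors and apply Lemma 3 with $\lambda=1$.

- If all the errors are positive, Point 2 shows that (7) holds unchanged.
- If all are negative, take $c=2\theta/\gamma$ in Point 1. Then (7) holds with a loss of at most $3\varepsilon\theta$. There are at most $T$ such states.
- Otherwise, take $c=\theta/\varepsilon$. Then (7) holds with a loss of at most $\theta$. There are at most $2N$ such states.

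Since $\phi\le2T$, the right side of (8) decreases by at most $2T(3\varepsilon T+2N)\theta=O(NT)\,\theta$. The numerator of $R$ is at most $T+8\varepsilon T^3=O(NT)$, and its denominator is at least $(T-N)^2/2$. By (F3), stability requires
$$\sigma-1\le O(N/T)=O\big(\sqrt{N(1-\gamma)}\big).\qquad\square$$
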